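# Polynomial Dual Rules for Matching Pursuit LASSO: Sharp Thresholds for the Minimax Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching Pursuit LASSO is derived from a LASSO problem restricted to ϱ atoms by exchanging a minimum over supports with a maximum over a dual vector. The exchange removes ϱ from the optimal value, which becomes that of the plain LASSO. We ask how much is regained when the dual vector may be a degree-D polynomial in the support indicators. For Gaussian dictionaries with n rows and polynomially many atoms, the largest relative gain is $n^{D/2}\varrho^{-(D+1)/2}$, up to logarithmic factors. Degree D therefore stops helping at $\varrho\approx n^{D/(D+1)}$. The upper and lower bounds behind this result are deterministic. We also show that these rules dominate the Lasserre hierarchy on every incoherent tight frame of redundancy at least two, once ϱ is large enough. On Gaussian dictionaries with the recommended ϱ, the first $\Omega(\log n/\log\log n)$ Lasserre levels return the LASSO value up to a factor $1+o(1)$, for all signals and all regularization parameters.**

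***Index Terms*—LASSO, best subset selection, minimax relaxation, decision rules, sum of squares, big dictionary.**

## I. Introduction

Let $A=[a_1,\dots,a_m]\in\mathbb R^{n\times m}$ be a dictionary of rank $n$, let $b\in\mathbb R^n$ and $\lambda\ge0$, and write $f(x)=\lambda\|x\|_1+\frac12\|b-Ax\|^2$. We compare two optimal values:

$$V(b,\lambda)=\min_{\|x\|_0\le\varrho}f(x),\qquad L(b,\lambda)=\min_x f(x).\tag{1}$$

The first is model M1 of Tan, Tsang and Wang [1], which for $\lambda=0$ is best subset selection. The second is the LASSO.

In [1], the support is encoded by $\tau\in\{0,1\}^m$, and $V$ is written as a minimum over $\tau$ of a maximum over a dual vector $\alpha$. Exchanging the two gives a quadratically constrained linear program (QCLP), which Matching Pursuit LASSO (MPL) solves by cutting planes. As Lemma 2 of [1] indicates, the result is the LASSO solution whatever $\varrho$ is.

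The loss can be large. As $\lambda\to0$, $L$ tends to zero, whereas $V$ generally does not. The exchange forces a single $\alpha$ to serve all supports, so it is natural to ask: **how strongly must $\alpha$ depend on $\tau$ before the relaxation notices the sparsity constraint?** We measure this dependence by polynomial degree.

### A. Existing Relaxations for Sparse Regression

Basic convex relaxations of $\ell_0$ problems are known to reduce to $\ell_1$ problems [2], [3]. Boolean and perspective relaxations are stronger, but they rely on a ridge term or on diagonal dominance of $A^\top A$ [3], [4]. Neither is available in (1) when $m\gg n$ and the atoms are generic. Rank-one convexification [5] and the Lasserre hierarchy [6] are stronger again.

The closest limitations we know for higher levels concern random instances. They include sum-of-squares lower bounds for sparse PCA [7], [8], and low-degree evidence that the restricted isometry property (RIP) is hard to certify [9]. They do not compare a relaxation of (1) with the LASSO on a given dictionary, uniformly in $b$ and $\lambda$.

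### B. Existing Work on Decision Rules

Restricting a second-stage variable to an affine [10] or polynomial [11] function is standard in robust optimization. The restriction has also been applied to dual variables [12], and the worst-case loss of affine rules for two-stage linear problems is analyzed in [13]. We borrow this device. We know of no earlier degree-by-degree analysis of it for sparse regression.

### C. Contributions of This Paper

- We bound the gain of degree-$D$ rules over the LASSO for every incoherent dictionary, in the sense of Definition 1.
- We construct rules under the RIP that match this bound up to logarithmic factors on Gaussian dictionaries. This gives the thresholds $n^{1/2},n^{2/3},n^{3/4},\dots$.
- We prove that, for large enough $\varrho$, level $d$ of the Lasserre hierarchy is no stronger than rules of degree $2d+1$.

Section II defines the rules, Section III determines their strength, and Section IV treats the Lasserre hierarchy. Section V concludes. All proofs are in the appendices.

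## II. A Hierarchy of QCLP Formulations

### A. Notation and Preliminaries

We identify $\tau\in\{0,1\}^m$ with its support and put $\Lambda=\{\tau:|\tau|\le\varrho\}$, where $1\le\varrho\le n$. For $S\subseteq\{1,\dots,m\}$, let $\bar\tau_S=\prod_{l\in S}(1-\tau_l)$. The functions $\bar\tau_S$ with $|S|\le D$ form a basis of the polynomials of degree at most $D$ on the cube. Möbius inversion gives the following fact.

**(Z)** Every function on a Hamming ball of radius $D$ in a cube extends uniquely to a polynomial of degree at most $D$.

The restricted isometry constant $\sigma_k$ is the least $\sigma$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\sigma\|x\|^2$ for all $k$-sparse $x$. Let $P=A^\top(AA^\top)^{-1}A$, so that $\Pi=I-P$ projects onto $\ker A$.

*Definition 1:* For $\nu\ge\sqrt n$, the dictionary is **$\nu$-diffuse** if $P_{ii}\le\frac12$ for all $i$ and $|P_{ij}|\le\nu/m$ for all $i\ne j$.

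A unit-norm tight frame has $P=\frac nmA^\top A$. If $m\ge2n$ and its coherence is $\mu$, it is $\nu$-diffuse with $\nu=\max(\mu n,\sqrt n)$. Thus $\nu$ is of order $\sqrt n$ for the most incoherent dictionaries. We write

$$\beta=\frac{\nu}{\sqrt\varrho}\ge1,\qquad \delta_D=\frac{(C_0D\beta)^D}{\sqrt\varrho},\tag{2}$$

where $C_0$ is an absolute constant. The unoptimized value $C_0=2\cdot10^6$ suffices throughout.

### B. Partial Exchange of Minimum and Maximum

Let $\Phi(\alpha)=\alpha^\top b-\frac12\|\alpha\|^2$. LASSO duality on each support gives [1, Proposition 1]

$$V=\min_{\tau\in\Lambda}\ \max\{\Phi(\alpha):|a_i^\top\alpha|\le\lambda\text{ for all }i\in\tau\}.\tag{3}$$

*Definition 2:* A **dual rule of degree $D$** is a polynomial map $\alpha:\{0,1\}^m\to\mathbb R^n$ of degree at most $D$ such that $|a_i^\top\alpha(\tau)|\le\lambda$ whenever $i\in\tau\in\Lambda$. Taking the supremum over these rules, define

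$$V_D(b,\lambda)=\sup_{\alpha(\cdot)}\ \min_{\tau\in\Lambda}\Phi(\alpha(\tau)).\tag{4}$$

Problem (4) is a convex QCLP in the coefficients of $\alpha$, and $D=0$ gives the QCLP of [1]. We do not claim that it is tractable. Our upper bounds hold even though the minimum over $\tau$ is taken exactly.

*Proposition 1:* We have $L=V_0\le V_1\le\dots\le V_\varrho=V$. If every set of $m-\varrho+1$ atoms spans $\mathbb R^n$, then $V_{\varrho-1}(b,0)=0$ for all $b$.

See Appendix A for the proof.

Without regularization, then, nothing is gained before the last level. For $\lambda>0$ we study the largest relative gain,

$$\mathcal G_D=\sup_{b\ne0,\ \lambda>0}\frac{V_D(b,\lambda)}{L(b,\lambda)}-1 .$$

## III. Performance Analysis

### A. An Upper Bound on the Gain

A rule of degree $D$ achieves no more than a multiplication of $\lambda$ by $1+\delta_D$.

*Theorem 1:* Let $A$ be $\nu$-diffuse, and let $1\le D\le\min\{\varrho/8,\ m/(4\nu)\}$. For all $b$ and all $\lambda\ge0$,

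$$V_D(b,\lambda)\le L\big(b,(1+\delta_D)\lambda\big)\le(1+\delta_D)L(b,\lambda).$$

In particular, $\mathcal G_D\le\delta_D$.

See Appendix B for the proof.

A rule is constrained only on the selected atoms. However, each atom is a combination of the others with small coefficients, so the unconstrained correlations can be expressed through differences of constrained ones. We average these differences over a support sampled as in Maurey's method [14]. The factor $\varrho^{-1/2}$ in (2) comes from a Bohnenblust–Hille-type bound on Fourier growth [15], [16].

### B. A Matching Construction

*Theorem 2:* Suppose $\sigma_{6\varrho}\le\sigma$ with $0<\sigma\le\frac14$. For $D\ge1$, put $\theta_D=\sigma^{-D}/(8\sqrt\varrho)$. Let $b=A\hat x$, where $\hat x\in\{0,\pm1\}^m$ has exactly $2\varrho$ nonzero entries. Then

$$\mathcal G_D\ge\liminf_{\lambda\downarrow0}\frac{V_D(b,\lambda)}{L(b,\lambda)}-1\ge\theta_D.\tag{5}$$

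Moreover, for every $\lambda\ge0$,

$$V_D\ge\varrho\min\{\tfrac1{16},\,2\theta_D\lambda\},\qquad L\le2\varrho\lambda,\qquad \tfrac38\varrho\le V\le\tfrac54\varrho.\tag{6}$$

See Appendix C for the proof.

The rule uses iterative correction, as do the dual certificates of Candès and Tao [17]. Each correction costs one degree and reduces the constraint violation by a factor $\sigma$.

### C. Sharp Thresholds and the Choice of ϱ

*Corollary 1:* Let $A$ have independent $N(0,1/n)$ entries, with $4n\le m\le n^{O(1)}$. The following statements hold with probability tending to one as $n\to\infty$.

1. Fix $D\ge1$ and $\omega\in(0,1)$, and let $\varrho=n^{\omega+o(1)}$. Then
$$\mathcal G_D=\frac{n^{D/2}}{\varrho^{(D+1)/2}}\,(\log n)^{\pm O(D)}.$$
Hence $\mathcal G_D\to0$ if $\omega>\frac D{D+1}$, and $\mathcal G_D\to\infty$ if $\omega<\frac D{D+1}$.

2. In the same setting, let $b$ be as in Theorem 2 and let $\lambda=n^{-\zeta}$ with $\zeta>0$ fixed. Then $V_D/V\to0$ if $D<\frac{\omega+2\zeta}{1-\omega}$, and $V_D/V\ge\frac1{20}$ if $D>\frac{\omega+2\zeta}{1-\omega}$.

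3. Let $\varrho=\lceil n/(r\log m)\rceil$ with $r$ fixed, as recommended in [1, Eq. (23)]. Then $\mathcal G_D\le\delta_D\le n^{-1/10+o(1)}$ for all $1\le D\le\log n/(5\log\log n)$.

See Appendix D for the proof.

## IV. Consequences for Semidefinite Relaxations

Write $x=x^+-x^-$ and $u=(x^+,x^-)$. Then M1 is the minimization of

$$F=\lambda\mathbf 1^\top u+\tfrac12\|b-Ax\|^2$$

subject to $u\ge0$ and $|\tau|\le\varrho$, over the set

$$\Omega=\{(\tau,u)\in\{0,1\}^m\times\mathbb R^{2m}:x_i^+=x_i^-=0\text{ if }\tau_i=0\}.$$

*Definition 3:* Let $\mathrm{SOS}_d(b,\lambda)$ be the supremum of all $v$ for which an identity

$$F-v=\sum_k g_k(\tau)\,M_k(u)\,q_k(\tau,u)^2\tag{7}$$

holds on $\Omega$. The sum is finite, $g_k\in\{1,\ 1-|\tau|/\varrho\}$, and $M_k$ is a monomial. Each $q_k$ is a polynomial of degree at most $d$ in $\tau$ and of any degree in $u$.

This class contains all order-$d$ Lasserre certificates for this formulation, including those that use products of the inequality constraints.

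*Theorem 3:* Let $A$ be $\nu$-diffuse, let $d\ge1$, and suppose $\delta_{2d-1}\le1$. For all $b$ and all $\lambda\ge0$,

$$L\le\mathrm{SOS}_d\le V_{2d+1}\le(1+\delta_{2d+1})L .$$

See Appendix E for the proof, which is a facial reduction in the sense of [18].

Suppose $\nu=n^{1/2+o(1)}$, $d$ is fixed, and $\varrho=n^\omega$ with $\omega>1-\frac1{2d+2}$. Then $\mathrm{SOS}_d=(1+o(1))L$, uniformly in $b$ and $\lambda$. In the setting of Corollary 1(3), this holds for all $d\le\log n/(11\log\log n)$.

For small $\varrho$, by contrast, level one already closes a constant fraction of the gap.

*Proposition 2:* Let $A$ have unit-norm atoms and coherence $\mu$. If some minimizer of $f$ has $k$ nonzero entries and $\mu(k+\varrho)\le\frac12$, then $\mathrm{SOS}_1-L\ge(V-L)/3$.

See Appendix F for the proof.

For example, take a unit-norm tight frame with $m\ge 2n$ and $\mu=O(n^{-1/2})$, a signal $b=A\hat x$ with $\|\hat x\|_0=2\varrho$, and $\lambda=0$. Then $\mathrm{SOS}_1\ge V/3>0$ if $\varrho\le1/(6\mu)$, while $\mathrm{SOS}_1=0$ if $\varrho\ge C_0\nu$. The hypothesis of Theorem 3 is therefore sharp in order for $d=1$.

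## V. Conclusion

On Gaussian dictionaries, a dual vector of degree $D$ in the support indicators improves substantially on the LASSO below $\varrho\approx n^{D/(D+1)}$, and negligibly above it. The upper bound holds for all diffuse dictionaries and transfers to the Lasserre hierarchy.

We have not shown that the Lasserre thresholds are sharp for $d\ge2$. Theorem 3 also does not cover formulations with further constraints, such as a priori bounds on $x$ or the equations $x_i^+x_i^-=0$.

## Appendix A: Proof of Proposition 1

Since $\Lambda$ contains all singletons, a constant $\alpha$ is a rule exactly when $\|A^\top\alpha\|_\infty\le\lambda$. LASSO duality gives $V_0=L$. By (3), $V_D\le V$. By (Z), any choice of inner maximizers in (3) extends to a polynomial of degree at most $\varrho$, so $V_\varrho=V$.

Now let $\lambda=0$ and let $\alpha$ be a rule of degree $\varrho-1$. Applying (Z) on the face $\tau_i=1$ shows that $a_i^\top\alpha(\tau)=0$ for every $\tau\ni i$. By the spanning assumption, $\alpha(\tau)=0$ whenever $\tau$ has at most $\varrho-1$ zeros. A second use of (Z) gives $\alpha\equiv0$. ∎

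## Appendix B: Proof of Theorem 1

Put $\varepsilon=2\nu/m$. The proof uses three lemmas.

*Lemma 1:* Suppose $D\varepsilon\le\frac12$. There are numbers $\gamma_{ij}(Q)$, defined for $i,j\in Q$ and $|Q|\le D$, such that for every $S$ with $|S|\le D$ the matrix $\Pi_{SS}$ is invertible and

$$(\Pi_{SS}^{-1})_{ij}=\sum_{Q:\ i,j\in Q\subseteq S}\gamma_{ij}(Q),\qquad|\gamma_{ij}(Q)|\le4(|Q|\varepsilon)^{|Q|-1}.$$

*Proof:* Write $\Pi=(I-K)\Delta$, where $\Delta$ is the diagonal of $\Pi$. Then $\Delta_{ii}\ge\frac12$, $K_{ii}=0$ and $|K_{ij}|\le\varepsilon$. Hence $\Pi_{SS}^{-1}=\Delta_{SS}^{-1}\sum_{t\ge0}(K_{SS})^t$. Its $(i,j)$ entry is an absolutely convergent sum over walks from $i$ to $j$ in $S$.

Let $\gamma_{ij}(Q)$ collect the walks whose vertex set is exactly $Q$. Such a walk has $t\ge|Q|-1$ steps, and there are at most $|Q|^t$ of them with $t$ steps. Therefore $|\gamma_{ij}(Q)|\le2\sum_{t\ge|Q|-1}(|Q|\varepsilon)^t$, which gives the bound. ∎

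The next estimate is known with other constants [15], [16]. We include a short proof of the form we need.

*Lemma 2:* If $G:\{\pm1\}^N\to[-1,1]$ has degree at most $D$, then for $r\ge1$ its Fourier coefficients satisfy

$$\sum_{|Q|=r}|\hat G(Q)|\le De^D2^rN^{(r-1)/2}.$$

*Proof:* The multilinear extension of $G$ is bounded by one on $[-1,1]^N$. For sign vectors $s,s'$, Bernstein's inequality bounds the derivative of $t\mapsto G((s+ts')/2)$ at zero by $D$. Maximizing over $s'$ gives $\sum_l|\partial_lG(s/2)|\le2D$.

Average over $s$, and use $\|q\|_2\le e^D\|q\|_1$ for polynomials $q$ of degree at most $D$ on the uniform cube [19, Theorem 9.22]. This yields

$$2^{-(r-1)}\sum_l\Big(\sum_{Q\ni l,\ |Q|=r}\hat G(Q)^2\Big)^{1/2}\le2De^D .$$

Each inner sum has at most $N^{r-1}$ terms, so Cauchy–Schwarz gives the claim. ∎

Define $\nabla_lG(\tau)=G(\tau)-G(\tau\cup\{l\})$ and $\nabla_Q=\prod_{l\in Q}\nabla_l$.

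*Lemma 3:* Suppose $D\varepsilon\le\frac12$. Let $\alpha$ have degree at most $D$, and put $G_j(\tau)=a_j^\top\alpha(\tau\cup\{j\})$. For every $x\in\mathbb R^m$,

$$\alpha(\tau)^\top Ax=\sum_jx_jG_j(\tau)+\sum_j\ \sum_{Q\not\ni j,\ 1\le|Q|\le D}\kappa_j(Q)\,\nabla_QG_j(\tau),\tag{8}$$

where $\kappa_j(Q)$ does not depend on $\tau$ and $|\kappa_j(Q)|\le2(|Q|\varepsilon)^{|Q|}\|x_Q\|_1$.

*Proof:* Put $\kappa_j(Q)=\sum_{i,l\in Q}P_{ji}\gamma_{il}(Q)x_l$. The bound follows from Lemma 1 and $|P_{ji}|\le\varepsilon/2$.

For $|S|\le D$, let $x^S=x-\Pi_{\cdot S}\Pi_{SS}^{-1}x_S$. This vector vanishes on $S$ and satisfies $Ax^S=Ax$. For $j\notin S$,

$$x^S_j=x_j+\sum_{\emptyset\ne Q\subseteq S}\kappa_j(Q).$$

By linearity it suffices to check (8) for $\alpha=w\bar\tau_S$ with $w\in\mathbb R^n$. In that case $G_j=\mathbf 1_{j\notin S}(a_j^\top w)\bar\tau_S$, and $\nabla_Q\bar\tau_S=\mathbf 1_{Q\subseteq S}\bar\tau_S$. The right side of (8) is therefore $\bar\tau_Sw^\top Ax^S=\bar\tau_Sw^\top Ax$. ∎

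We now prove the theorem. Fix a rule $\alpha$ of degree $D$. We claim that for every $x$ there is a $\tau\in\Lambda$ with

$$\alpha(\tau)^\top Ax\le(1+\delta_D)\lambda\|x\|_1.\tag{9}$$

Since $\Phi(\alpha)\le\alpha^\top Ax+\frac12\|b-Ax\|^2$, minimizing over $x$ then gives the first inequality of the theorem. The second is immediate. To prove (9) we may assume $\|x\|_1=1$.

*A random support.* Let $H=\{l:|x_l|>8/\varrho\}$, so that $|H|\le\varrho/8$. Form a set $Z$ by including each $l\notin H$ independently with probability

$$z_l=\frac\varrho{16}\Big(|x_l|+\frac1m\Big)\le1 .$$

Since $\mathbb E|Z|\le\varrho/8$, the event $\mathcal E=\{|Z|\le\varrho/4\}$ has probability at least $\frac12$. Let $Y$ be a uniformly random subset of $Z$, and put $\tau=H\cup Y$.

Whenever $|Z|\le\varrho/2$, we have $H\cup Z\cup\{j\}\in\Lambda$ for every $j$. The function $G_{j,Z}(Y)=G_j(H\cup Y)$ on subsets of $Z$ is then bounded by $\lambda$ and has degree at most $D$. In particular, the first sum in (8) is at most $\lambda$ on $\mathcal E$.

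*The difference terms.* Let $|Q|=r\le D$. The quantity $\nabla_QG_j(\tau)$ vanishes if $Q$ meets $\tau$, so only sets $Q$ disjoint from $H$ matter. Given $Z$ and given $Y\cap Q=\emptyset$, its mean is $2^r\hat G_{j,Z\cup Q}(Q)$, with characters $(-1)^{|Y\cap Q|}$.

Put $z_Q=\prod_{l\in Q}z_l$. The set $Z\cup Q$ has the law of $Z$ conditioned on $Q\subseteq Z$, and $|Z\cup Q|\le\varrho/2$ on $\mathcal E$. Hence

$$z_Q\big|\mathbb E[\nabla_QG_j(\tau)\mid\mathcal E]\big|\le2^{r+1}\,\mathbb E\big[\mathbf 1_{Q\subseteq Z,\ |Z|\le\varrho/2}\,|\hat G_{j,Z}(Q)|\big].$$

By Lemma 2, the sum of the right side over $|Q|=r$ is at most $2\cdot4^rDe^D\varrho^{(r-1)/2}\lambda$. The definition of $z_l$ also gives

$$\frac{|\kappa_j(Q)|}{z_Q}\le2(r\varepsilon)^r\,r\Big(\frac{16}\varrho\Big)^rm^{r-1}.$$

Multiply these two bounds, and sum over the $m$ values of $j$ and over $r$. The conditional mean of the second sum in (8) is at most

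$$\frac\lambda{\sqrt\varrho}\sum_{r=1}^D4rDe^D(128r\beta)^r\le\frac{4D^3e^D(128D\beta)^D}{\sqrt\varrho}\,\lambda\le\delta_D\lambda .$$

Some outcome in $\mathcal E$ therefore satisfies (9). ∎

## Appendix C: Proof of Theorem 2

Let $T$ be the support of $\hat x$, and write $k=2\varrho$ and $\theta=\theta_D$. We use the following consequence of [17, Lemma 2.2]. If $\sigma_{3k}\le\sigma<\frac12$, there is a $w$ with $A_T^\top w=\hat x_T$ and $|a_j^\top w|\le\sigma/(1-2\sigma)$ for all $j\notin T$. Here this bound is at most $\frac12$.

Let $\tilde A$ be obtained by projecting each atom onto the orthogonal complement of the range of $A_T$. With $\odot$ denoting the entrywise product, define

$$y_1(\tau)=A_T(A_T^\top A_T)^{-1}\big((\mathbf 1-\tau_T)\odot\hat x_T\big),\qquad y_{t+1}=y_t-\tilde A\,\mathrm{diag}(\tau)A^\top y_t .$$

Then $y=y_D$ has degree at most $D$. Since $A_T^\top\tilde A=0$,

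$$A_T^\top y=(\mathbf 1-\tau_T)\odot\hat x_T .\tag{10}$$

Fix $\tau\in\Lambda$ and put $J=\tau\setminus T$. By (10), $y^\top b=|T\setminus\tau|\ge\varrho$. Since $\tilde A_T=0$,

$$A_J^\top y_{t+1}=(I-A_J^\top\tilde A_J)A_J^\top y_t .$$

The matrix $A_J^\top\tilde A_J$ is a Schur complement in the Gram matrix of $T\cup J$, so its eigenvalues lie in $[1-\sigma,1+\sigma]$. Also $\|A_J^\top A_T\|\le\sigma$. It follows that $\|A_J^\top y_t\|\le\sigma^t\sqrt k/(1-\sigma)$. Consequently

$$\|A_J^\top y\|\le2\sigma^D\sqrt\varrho=\frac1{4\theta},\qquad\|y\|\le\sqrt{\frac k{1-\sigma}}+\frac{\sigma\sqrt{(1+\sigma)k}}{(1-\sigma)^2}\le2\sqrt k.\tag{11}$$

By (10) and (11), $\alpha=\lambda(w+2\theta y)$ is a rule. It satisfies $\Phi(\alpha)\ge2\varrho\lambda(1+\theta)-O(\lambda^2)$ uniformly on $\Lambda$. Since $L\le f(\hat x)=2\varrho\lambda$, this proves (5).

Likewise, $\alpha=ty$ with $t=\min\{\frac18,4\theta\lambda\}$ is a rule, and $\Phi(\alpha)\ge t\varrho-4t^2\varrho\ge t\varrho/2$. This is the first bound in (6).

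Finally, $V\le f(0)\le(1+\sigma)\varrho$. Every $\varrho$-sparse $x$ has $\|\hat x-x\|^2\ge\varrho$, so $V\ge(1-\sigma)\varrho/2$. ∎

## Appendix D: Proof of Corollary 1

The matrix $P$ projects onto a uniformly random $n$-dimensional subspace. Hence $\Pr(P_{ii}>2n/m)\le e^{-n/7}$ [20, Lemma 2.2].

The component of $Pe_i$ orthogonal to $e_i$ has length at most $\sqrt{P_{ii}}$, and its direction is uniform in $e_i^\perp$. A coordinate of that direction exceeds $t$ in absolute value with probability at most $2e^{-(m-1)t^2/2}$. Take $t=4\sqrt{\log m/m}$ and apply a union bound. With probability tending to one, $A$ is $\nu$-diffuse with $\nu=6\sqrt{n\log m}$.

In parts 1 and 2 we may also take $\sigma=C\sqrt{\varrho\log m/n}=o(1)$, by the Gaussian RIP bound [21, Theorem 9.2]. Then both $\delta_D$ and $\theta_D$ equal $n^{D/2}\varrho^{-(D+1)/2}$ up to a factor $(\log n)^{O(D)}$, which proves part 1. Part 2 follows from (6) and $V_D\le2\varrho\lambda(1+\delta_D)$.

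In part 3, $\beta=O(\log n)$. Therefore $(C_0D\beta)^D\le n^{2/5+o(1)}$, while $\sqrt\varrho=n^{1/2-o(1)}$. ∎

## Appendix E: Proof of Theorem 3

Let $x^*$ minimize $f$, and put $\eta=A^\top(b-Ax^*)$. Optimality gives $\|\eta\|_\infty\le\lambda$ and $\eta_ix_i^*=\lambda|x_i^*|$. Hence

$$F-L=\tfrac12\|A(x-x^*)\|^2+\sum_i\big[(\lambda-\eta_i)x_i^++(\lambda+\eta_i)x_i^-\big],\tag{12}$$

which shows that $L\le\mathrm{SOS}_d$.

The hypothesis implies $C_0d\nu\le\varrho\le m$. Thus Theorem 1 and Lemma 1 apply with $D=2d+1$. It remains to prove $\mathrm{SOS}_d\le V_{2d+1}$.

### 1) A functional that imitates sparse kernel vectors

Let $p=\varrho/(8m)$ and $h=\sqrt{(1-p)/p}$. In this appendix $\mathbb E$ refers to independent Bernoulli($p$) variables $\tau_l$. Put

$$\chi_l=\frac{\tau_l-p}{\sqrt{p(1-p)}},\qquad\psi_l=1-\frac{\tau_l}p=-h\chi_l ,$$

and let $\chi_R$ and $\psi_Q$ denote products over the index sets. The functions $\chi_R$ are orthonormal.

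Let $\mathcal N_S=\{z\in\ker A:z_S=0\}$, with orthogonal projector $\Pi^S$. On quadratic forms in $x$ with coefficients depending on $\tau$, define a linear functional by

$$\mathcal L[x_ix_j\bar\tau_S]=(1-p)^{|S|}\,\Pi^S_{ij}\quad\text{for all }S.$$

The forms that vanish on $\Omega$ are spanned by the terms with $S\cap\{i,j\}\ne\emptyset$, and $\mathcal L$ is zero on these. So $\mathcal L$ respects identities on $\Omega$. Since $A\Pi^S=0$, it also annihilates every form that has a coordinate of $Ax$ as a factor.

*Lemma 4:* Let $c(\tau)=\sum_{|R|\le d}c_R\chi_R$ with $c_R\in\mathcal N_R$, and let $g\in\{1,\ 1-|\tau|/\varrho\}$. Then

$$\mathcal L\big[g\,(c^\top x)^2\big]\ge\tfrac14\sum_R\|c_R\|^2 .$$

*Proof:* For $z,z'\in\ker A$ and $|S|\le2d+1$,

$$z^\top\Pi^Sz'=z^\top z'-z_S^\top\Pi_{SS}^{-1}z'_S .$$

Moreover, $\mathbb E[\bar\tau_S\psi_Q]=(1-p)^{|S|}\mathbf 1_{Q\subseteq S}$. Expand $g\chi_R\chi_{R'}$ in the basis $\bar\tau_S$ and use Lemma 1. This gives

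$$\mathcal L[g(c^\top x)^2]=\mathbb E\big[g\|c\|^2\big]-\sum_{(i,R),(j,R')}c_{R,i}\,c_{R',j}\,\Xi_{(i,R),(j,R')},\tag{13}$$

where $i\notin R$, $j\notin R'$, and

$$\Xi_{(i,R),(j,R')}=\sum_{Q\ni i,j,\ |Q|\le2d+1}\gamma_{ij}(Q)\,\mathbb E[g\chi_R\chi_{R'}\psi_Q].$$

*The main term.* Let $q$ be a scalar polynomial of degree at most $d$. Write $q=q_0+\chi_lq_1$ with $q_0,q_1$ independent of $\tau_l$. Then

$$\mathbb E[\tau_lq^2]=p\,\mathbb E(q_0+hq_1)^2\le2p\,\mathbb Eq_0^2+2\,\mathbb Eq_1^2 .$$

Summing over $l$ gives $\mathbb E[|\tau|q^2]\le(2pm+2d)\,\mathbb Eq^2\le\frac\varrho2\mathbb Eq^2$. The main term of (13) is therefore at least $\frac12\sum_R\|c_R\|^2$, and it suffices to show $\|\Xi\|\le\frac14$.

*The entries of $\Xi$.* Put $B=16\beta$ and $\Gamma=4(2d+1)^{2d}$. Then $1\le B\le\sqrt\varrho$, and

$$h\varepsilon\le\frac B{\sqrt m},\qquad h^2\varepsilon\le\frac B{\sqrt\varrho}\le1,\qquad\frac{\sqrt p}\varrho\le\frac B{\sqrt m},\qquad\frac{m\varepsilon}\varrho\le1 .$$

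Fix an entry. Let $U=R\cup\{i\}$, $U'=R'\cup\{j\}$ and $t=|U\triangle U'|$, and put

$$X=\Gamma B^{2d-1}\varrho^{-1/2}m^{-t/2}.$$

Split $g$ into its constant term and the terms $-\tau_l/\varrho$, if present. Each resulting expectation factors over the indices. Suppose an index occurs $s$ times in $R,R'$ and $s'$ times in $Q$. Its factor is bounded in absolute value as follows.

| $(s,s')$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(0,1)$ | $(1,1)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $\mathbb E[\chi^s\psi^{s'}]$ | $1$ | $0$ | $1$ | $0$ | $h$ | $h^2$ |
| $\mathbb E[\tau\chi^s\psi^{s'}]$ | $p$ | $\sqrt p$ | $1$ | $1$ | $h$ | $h^2$ |

Since $|\gamma_{ij}(Q)|\le\Gamma\varepsilon^{|Q|-1}$, we assign a further factor $\varepsilon$ to each index in $Q$ and keep a global factor $\Gamma/\varepsilon$. Each index in $R\cap R'$ then contributes at most one. Fix $Q_0=Q\cap(R\cup R')$, for which there are at most $4^d$ choices. By the table, only three cases give nonzero terms.

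(a) $Q=Q_0$. Then $i\in R'\setminus R$ and $j\in R\setminus R'$. Hence $U\triangle U'=(R\triangle R')\setminus\{i,j\}$ and $t\le2d-2$. The indices $i,j$ and the global factor together contribute at most $\Gamma h^2\varepsilon\le\Gamma B/\sqrt\varrho$.

If $Q\supseteq R\triangle R'$, each other index of $R\triangle R'$ contributes at most $B/\sqrt m$. The constant term of $g$ then gives at most $X$, and the other terms together give at most $X(2d+pm)/\varrho\le X$.

If $Q$ misses some $l\in R\triangle R'$, only the term $-\tau_l/\varrho$ can survive. The index $l$ then contributes at most $\sqrt p/\varrho\le B/\sqrt m$. In either situation the total is at most $2X$.

(b) $Q=Q_0\cup\{l\}$ with $l\notin R\cup R'\cup\{i,j\}$. Only the term $-\tau_l/\varrho$ can survive, and $l$ contributes at most $\varepsilon/\varrho$. The other indices behave as for the constant term in (a). The sum over $l$ is at most $Xm\varepsilon/\varrho\le X$.

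(c) $Q=Q_0\cup\{l\}$ with $l\in\{i,j\}\setminus(R\cup R')$. Again only $-\tau_l/\varrho$ can survive. If $i=j$, then $U\triangle U'=R\triangle R'$. Otherwise $U\triangle U'$ is obtained from $R\triangle R'$ by adding $l$ and removing the other element of $\{i,j\}$. Thus $t=|R\triangle R'|\le2d$, and the term is at most $\Gamma\varrho^{-1}(B/\sqrt m)^t\le X$. There are at most two choices of $l$.

The entry is therefore at most $5\cdot4^dX$ in absolute value.

*The norm of $\Xi$.* Apply the Schur test to this symmetric bound, with weights $m^{-|U|/2}$. We have

$$\sum_{(j,R')}m^{-(|U\triangle U'|+|U'|-|U|)/2}=\sum_{(j,R')}m^{-|U'\setminus U|}\le(d+1)2^{d+1}e .$$

Consequently

$$\|\Xi\|\le40e\,8^d(d+1)(2d+1)^{2d}\,\frac{(16\beta)^{2d-1}}{\sqrt\varrho}\le\frac{\delta_{2d-1}}4\le\frac14 .\qquad∎$$

### 2) Reduction to quadratic certificates

Suppose (7) holds. Fix $\tau$ with $|\tau|<\varrho$. On the orthant of vectors $u\ge0$ supported on $\tau$, every summand lies between $0$ and $F-v$, and $g_k(\tau)>0$. Each summand therefore has degree at most two in these variables. Its quadratic part vanishes when $x^+=x^-$, because $F$ is affine there.

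Now retain only the part of (7) of degree at most two in $u$. It involves only monomials $N$ of $q_k$ with $\deg M_k+\deg N\le2$. Let $I$ be the set of at most two atom indices occurring in $M_kN$. The preceding paragraph has two consequences for $|\tau|<\varrho$:

- If $\deg M_k+2\deg N>2$ or $\deg M_k=2$, then the coefficient of $N$ in $q_k$ vanishes whenever $\tau\supseteq I$.
- If $M_k=1$, then the coefficients of $x_i^+$ and $x_i^-$ in $q_k$ are opposite whenever $i\in\tau$.

Since $d+2<\varrho$, fact (Z) on the relevant faces extends both statements to supports of every size. We obtain the following identity on $\Omega$:

$$F-v=\sum_kg_k\big(r_k(\tau)+c_k(\tau)^\top x\big)^2+\sum_i\big(s_i^+(\tau)x_i^++s_i^-(\tau)x_i^-\big).\tag{14}$$

Here $r_k$ and $c_k$ have degree at most $d$, and $s_i^\pm\ge0$ on $\Lambda$.

### 3) Extraction of a dual rule

The space $\mathcal N_R^\perp$ is spanned by the rows of $A$ and the vectors $e_l$ with $l\in R$. Also, $x_l\chi_R=hx_l\chi_{R\setminus\{l\}}$ on $\Omega$ for $l\in R$. Decomposing the coefficients of $c_k$ in order of decreasing $|R|$ therefore gives

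$$c_k^\top x=\tilde c_k^\top x+y_k(\tau)^\top Ax\quad\text{on }\Omega,$$

where $\tilde c_k$ is as in Lemma 4 and $\deg y_k\le d$.

The quadratic part of (14) reads $\frac12\|Ax\|^2=\sum_kg_k(c_k^\top x)^2$. Applying $\mathcal L$ gives $0=\sum_k\mathcal L[g_k(\tilde c_k^\top x)^2]$. By Lemma 4, every $\tilde c_k$ is zero.

It follows that $W=\sum_kg_ky_ky_k^\top-\frac12I$ satisfies $A_\tau^\top W(\tau)A_\tau=0$ for all $\tau$. If the complement $S$ of $\tau$ has at most $2d+1$ elements, then $A_\tau$ has rank $n$. Otherwise a nonzero vector of the row space would be supported on $S$, making $\Pi_{SS}$ singular. So $W(\tau)=0$ for these $\tau$. Since $\deg W\le2d+1$, fact (Z) gives $W\equiv0$.

Define $\alpha=b+2\sum_kg_kr_ky_k$, which has degree at most $2d+1$. The linear part of (14) gives $s_i^\pm=\lambda\mp a_i^\top\alpha$ for $i\in\tau$, so $\alpha$ is a rule. The constant part gives $\sum_kg_kr_k^2=\frac12\|b\|^2-v$. For $\tau\in\Lambda$, therefore,

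$$0\le\sum_kg_k\big(r_k+y_k^\top(b-\alpha)\big)^2=\tfrac12\|b\|^2-v-\tfrac12\|b-\alpha\|^2=\Phi(\alpha(\tau))-v .$$

Hence $v\le V_{2d+1}$. ∎

## Appendix F: Proof of Proposition 2

We write Gershgorin's bound as a level-one certificate. Let $x^*$ be the given minimizer, with support $T$. Put $z=x-x^*$ and $G=A^\top A$. Let $\tau_i'=1$ for $i\in T$ and $\tau_i'=\tau_i$ otherwise. On $\Omega$,

$$\|Az\|^2=\sum_{i<j}|G_{ij}|\big(\tau_j'z_i+\mathrm{sign}(G_{ij})\tau_i'z_j\big)^2+\sum_iz_i^2\Big(1-\sum_{j\ne i}|G_{ij}|\tau_j'\Big).$$

Since $\mu(k+\varrho)\le\frac12$, the last bracket equals $\frac12$ plus a nonnegative combination of $1$, the $\tau_j^2$, and $\varrho-|\tau|$. Moreover, $z_i^2=(\tau_iz_i)^2+(1-\tau_i)(x_i^*)^2$ on $\Omega$.

Let $J$ index the $\varrho$ largest values of $(x_i^*)^2$, let $t$ be the smallest of them, and put $E=\|x^*_{J^c}\|^2$. Then

$$\sum_i(1-\tau_i)(x_i^*)^2-E=t(\varrho-|\tau|)+\sum_{i\in J}\big((x_i^*)^2-t\big)(1-\tau_i)^2+\sum_{i\notin J}\big(t-(x_i^*)^2\big)\tau_i^2 .$$

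Substituting these identities into (12) gives $\mathrm{SOS}_1\ge L+E/4$. Evaluating (12) at the truncation of $x^*$ to $J$ gives $V\le L+\frac12(1+\mu k)E\le L+3E/4$. ∎
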